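# No Free Lunch Against Families of Search Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The sharpened No Free Lunch theorem says that all blackbox search algorithms tie over a set $F$ of functions exactly when $F$ is closed under permutation. It is extended here to a quantitative theorem in which one algorithm must beat a whole family of rivals at once. Functions have $N\ge2$ points and $q\ge2$ possible values, runs are complete and non-repeating, and the $[0,1]$-valued performance measure may depend on $F$ and on the rivals.

Let $\delta$ be the largest total lead over random search that $F$ allows. It is shown that if $\delta>1$, then against any $2^k$ rivals ($k\ge1$) some algorithm, under some measure, leads every one of them by at least $(1-\sqrt\rho)\,\delta$, where $\rho=\ln(k(qN)^7)/\ln\delta$. Neither the exponent nor the coefficient of $\sqrt\rho$ can be improved in a bound of this form. For $N\ge3$, the sets and weightings on which no algorithm ever beats the best fixed enumeration are determined exactly. Consequences are drawn for the description length of algorithms.

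## 1 Introduction

Informally, No Free Lunch says that no way of searching is better than another when all objective functions count equally [14] [9]. Schumacher, Vose and Whitley [11] found the exact scope of this statement: all algorithms tie over a set $F$ if and only if $F$ is closed under permutation.

Their theorem is often used to argue that clever search can pay on a problem class because the class is not closed [8]. What it supplies, however, is only two algorithms that differ under some measure, and its proof obtains one from the other by renaming the points. Both may be fixed enumerations, which ignore every value they see. The theorem does not say whether feedback is worth anything, or whether a modest stock of algorithms would serve for all measures.

Later work extended the characterization to non-uniform distributions [12] [6] [4] and to infinite spaces [10]. Other work described ties among selected algorithms, benchmarks and measures [13] [3] [7]. The closest in viewpoint is that of English [4], who treats algorithms as trees that permute the set of functions and preserve the distance from the No Free Lunch condition. To the author's knowledge, none of this work bounds from below the margin by which a prescribed family of algorithms can be beaten simultaneously.

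This paper obtains such bounds for complete runs, with the performance measure free to vary as it is in [11]. They are expressed through a number $\delta$, which is within a factor of two of the distance from $F$ to the nearest closed set.

- The least number $\kappa$ of algorithms among which every measure finds an optimal one satisfies
$$\frac{4\delta}{q(q-1)(N-1)}\le\log_2\kappa\le2\delta N\log_2q$$
(Theorem 1). The theorem of [11] is the consequence that $\kappa=1$ if and only if $\delta=0$.
- For $\delta>1$ and $k\ge1$, any $2^k$ algorithms can be beaten simultaneously by $(1-\sqrt\rho)\delta$, with $\rho$ as in the abstract (Theorem 2). This is the main result, and its form is best possible (Theorem 4).
- For $N\ge3$, some algorithm beats all enumerations under some measure, unless $F$ differs from a closed set in at most one function, or only in needle-in-a-haystack functions with a common background value. These exceptions are exact, also for weighted sets (Theorem 3).

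The paper ends by applying the main result to description length.

## 2 Search Framework

This section fixes the model, which is that of [11], and expresses the margin over a family of algorithms through inner products.

### 2.1 Definitions

Let $\mathcal X=\{1,\dots,N\}$ and let $\mathcal Y$ have $q$ elements, where $N,q\ge2$. A function $f:\mathcal X\to\mathcal Y$ is identified with its string of values. A permutation $\sigma$ of $\mathcal X$ acts by $\sigma f(x)=f(\sigma^{-1}x)$. The orbits of this action are called *classes*, and a set of functions is *closed* if it is a union of classes.

An *algorithm* $A$ visits every point once, choosing each point deterministically from the points and values seen so far. The string of values it sees on $f$ is the *performance vector* $V_Af$. This string is a rearrangement of $f$, and $f$ can be recovered from it by replaying the run. Hence $V_A$ is a bijection of $\mathcal Y^N$ that maps each class onto itself.

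An *enumeration* is an algorithm whose order of visits is fixed in advance. Let $\mathcal E$ be the set of enumerations. Their maps are exactly the maps $f\mapsto\sigma f$. *Random search* uses a uniformly random enumeration.

A *tree* is an algorithm that may stop early. Each inner node names an unvisited point and has one child for each value. For a leaf $v$ and a set $F$ of functions, define

- $F_v$, the set of restrictions to the unvisited points of those $f\in F$ that reach $v$;
- $Q_v$, the set of strings in $\mathcal Y^N$ that begin with the values seen on the way to $v$.

The sets $Q_v$ partition $\mathcal Y^N$. A tree is *completed* to an algorithm $A$ by choosing an order of the unvisited points at each leaf. Then $V_A$ maps the functions reaching $v$ onto $Q_v$, by a bijection that depends only on the order chosen at $v$.

For real functions on $\mathcal Y^N$, write $\langle u,u'\rangle=\sum_fu(f)u'(f)$, and let $\|\cdot\|$ be the associated norm. A bijection $\pi$ acts isometrically by $\pi u=u\circ\pi^{-1}$.

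The *centered indicator* $h$ of $F$ equals $1_F-|F\cap C|/|C|$ on each class $C$. It sums to zero on every class, and $|h|\le1$. Define the *defect* of $F$ by
$$\delta=\delta(F)=\|h\|^2=\sum_C\frac{|F\cap C|\,|C\setminus F|}{|C|}.$$
The same definitions apply to sets of functions on a subset of $\mathcal X$, such as $F_v$.

The least number of insertions and deletions that make $F$ closed is $d=\sum_C\min(|F\cap C|,|C\setminus F|)$. Comparing terms gives $d/2\le\delta\le d$.

### 2.2 No Free Lunch and Margins

A *No Free Lunch result* holds over $F$ if the set $V_AF$ is the same for all algorithms $A$. Two results of [11] are recalled.

**NFL:** A No Free Lunch result holds over $F$ exactly when $F$ is closed.

**DUALITY:** For every algorithm $A$ and permutation $\sigma$, the map $f\mapsto V_A(\sigma f)$ is the map of an algorithm.

A *measure* is a function $M:\mathcal Y^N\to[0,1]$. The *score* of $A$ is $S(A,M)=\sum_{f\in F}M(V_Af)$, and $A$ is *optimal* for $M$ if no algorithm scores more. Random search is scored in expectation. Define the *margin* over a nonempty family $\mathcal B$ of algorithms by
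$$\gamma(F,\mathcal B)=\max_{A,M}\ \min_{B\in\mathcal B}\ \bigl(S(A,M)-S(B,M)\bigr).$$
The margin is nonnegative. It vanishes exactly when $\mathcal B$ contains an optimal algorithm for every measure.

**LEMMA 1:** For every $F$ and $\mathcal B$,
$$\gamma(F,\mathcal B)=\max_A\min_{B\in\mathcal B}|V_AF\setminus V_BF|=\delta-\min_A\max_{B\in\mathcal B}\langle V_Ah,V_Bh\rangle .$$
The largest lead of an algorithm $A$ over random search is $\delta$. For given $A$, the indicator of $V_AF$ is a best measure for both purposes. Moreover $\gamma(F,\mathcal E)\le\delta$.

**Proof:** One has $S(A,M)-S(B,M)\le|V_AF\setminus V_BF|$, with equality for all $B$ when $M$ is the indicator of $V_AF$.

Put $u=1_F-h$. It is constant on classes, so it is fixed by every $V_A$ and orthogonal to every $V_Ah$. Therefore
$$|V_AF\cap V_BF|=\|u\|^2+\langle V_Ah,V_Bh\rangle,\qquad |F|=\|u\|^2+\delta .$$
Subtracting gives the second formula.

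The average of $V_Bh$ over $B\in\mathcal E$ is zero, so the lead of $A$ over random search is $\langle V_Ah,M\rangle$. Since $h\ge0$ on $F$ and $h\le0$ elsewhere, the indicator of $V_AF$ maximizes this lead, at the value $\sum_{f\in F}h(f)=\delta$. Finally, some enumeration scores at least as much as random search. □

## 3 Extending Sharpened No Free Lunch

The plan is to break $F$ into many small pieces by evaluating points, while losing little of its defect. An algorithm can then treat the pieces independently, in more ways than a family of limited size can follow.

The first lemma bounds the defect lost in one evaluation. Its inequality is the known one-coordinate estimate behind the spectral gap method of Carlen, Carvalho and Loss [1]; see [2] for that method applied to rearrangements of a string. A proof is included.

Let $G$ be a set of functions on $n\ge2$ points, with centered indicator $h$. Let $G_{xy}$ consist of the members of $G$ with $f(x)=y$, restricted to the other points. Put
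$$m_{xy}=\sum_{f:\,f(x)=y}h(f)^2,\qquad\lambda_x=\delta(G)-\sum_y\delta(G_{xy}).$$

**LEMMA 2:** $\delta(G_{xy})\le m_{xy}$, and $\sum_x\lambda_x\le\frac n{n-1}\,\delta(G)$.

**Proof:** Let $\varphi_x$ be obtained by averaging $h$ over each cell $\{f\in C:f(x)=y\}$. For fixed $y$, the nonempty cells correspond to the classes of functions on the other $n-1$ points. So on the functions with $f(x)=y$, the difference $h-\varphi_x$ is the centered indicator of $G_{xy}$. By orthogonality,
$$m_{xy}=\delta(G_{xy})+\sum_{f:\,f(x)=y}\varphi_x(f)^2 .$$
This gives the first claim, and also $\lambda_x=\|\varphi_x\|^2=\langle h,\varphi_x\rangle$.

Fix a class, consisting of the rearrangements of $c_1,\dots,c_n$. On this class $\varphi_x(f)$ depends only on $f(x)$. Let $a_x(i)$ be its value when $f(x)=c_i$. A uniform member of the class arises by assigning the indices $i$ to the points through a uniformly random bijection. As $\varphi_x$ has mean zero, $\sum_ia_x(i)=0$. Hence
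$$\mathbb E\varphi_x^2=\frac{|a_x|^2}n,\qquad\mathbb E\varphi_x\varphi_{x'}=-\frac{a_x\cdot a_{x'}}{n(n-1)}\quad(x\ne x'),$$
and so
$$\mathbb E\Bigl(\sum_x\varphi_x\Bigr)^2=\frac{\sum_x|a_x|^2}{n-1}-\frac{|\sum_xa_x|^2}{n(n-1)}\le\frac n{n-1}\sum_x\mathbb E\varphi_x^2 .$$

Multiply by the size of the class and sum over classes. With $\Lambda=\sum_x\lambda_x$, the result is $\|\sum_x\varphi_x\|^2\le\frac n{n-1}\Lambda$. By Cauchy–Schwarz,
$$\Lambda^2=\Bigl\langle h,\sum_x\varphi_x\Bigr\rangle^2\le\delta(G)\,\frac n{n-1}\,\Lambda ,$$
which is the second claim. □

Let $\kappa(F)$ be the number of distinct sets $V_AF$. By Lemma 1, it is also the least size of a family containing an optimal algorithm for every measure.

**THEOREM 1:** For every set $F$,
$$\frac{4\delta}{q(q-1)(N-1)}\ \le\ \log_2\kappa(F)\ \le\ 2\delta N\log_2q .$$

**Proof:** Each $V_AF$ meets a class $C$ in $|F\cap C|$ strings. Thus
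$$\kappa\le\prod_C\binom{|C|}{|F\cap C|}\le q^{Nd}\le q^{2N\delta}.$$

When $n\ge3$ points remain, Lemma 2 provides a point whose evaluation retains at least the fraction $(n-2)/(n-1)$ of the defect. Using such a point at every node gives a tree of depth $N-2$ with $\sum_v\delta(F_v)\ge\delta/(N-1)$.

On two points there are $\binom q2$ classes of size two, each contributing at most $1/2$ to the defect. The other classes contribute nothing. So at least $4\delta/(q(q-1)(N-1))$ leaves have $\delta(F_v)>0$. At such a leaf, the two orders of the remaining points give different sets $V_AF\cap Q_v$. The orders at different leaves may be chosen independently, which proves the lower bound. □

Theorem 1 contains both directions of NFL. Its tree may, however, lose nearly all of the defect. The next lemma does better by balancing the defect lost at each evaluation against the entropy of the value seen. From here on, let $s=\ln(qN)$.

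**LEMMA 3:** Let $b>0$ and $t=e^{b+3s}$. If $\delta=\delta(F)>t$, then there is a tree such that $\delta(F_v)\le t$ at every leaf, and
$$\sum_v\delta(F_v)\ge\frac{b\,\delta}{\ln\delta}.$$

**Proof:** Let $\psi(z)=1$ for $z\le b+2s$, and $\psi(z)=b/(z-2s)$ otherwise. This function is nonincreasing. Put $\Psi(D)=D\,\psi(\ln D)$ and $\Psi(0)=0$. Since $\Psi(\delta)\ge b\delta/\ln\delta$, it suffices to prove the following by induction on $n$.

*Every set $G$ of functions on $n\le N$ points has a tree whose leaf defects are each at most $t$ and sum to at least $\Psi(\delta(G))$.*

Let $D=\delta(G)$. If $D\le t$, take the tree with no evaluations. This covers $n\le1$, where $D=0$. Otherwise put $z=\ln D>b+3s$ and, in the notation of Lemma 2,
$$r_{xy}=\frac{\delta(G_{xy})}D,\qquad p_{xy}=\frac{m_{xy}}D,\qquad\varepsilon_x=\frac{\lambda_x}D=1-\sum_yr_{xy}=\sum_y(p_{xy}-r_{xy}).$$

Define $\eta(r)=r\min(s,\ln(1/r))$, with $\eta(0)=0$. For $0\le r\le p\le1$,
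$$\eta(r)\ge\eta(p)-s(p-r),\qquad\eta(p)\ge p\ln(1/p)-e^{-s-1}.\tag{1}$$
The first inequality holds because $\eta(r)/r$ is nonincreasing and at most $s$. The second holds because the maximum of $p\ln(e^{-s}/p)$ is $e^{-s-1}$.

The probability distribution $h^2/D$ has no atom larger than $1/D$, so its entropy is at least $z$. Its marginal at $x$ is $(p_{xy})_y$. Subadditivity of entropy gives $\sum_{x,y}p_{xy}\ln(1/p_{xy})\ge z$. There are at most $qN=e^s$ pairs $(x,y)$, so (1) yields
$$\sum_{x,y}\eta(r_{xy})\ge z-\frac1e-s\sum_x\varepsilon_x .\tag{2}$$

Now $z\le n\ln q$, because $D\le q^n$, and $\ln N>1/e$. Therefore
$$\frac{n-1}n\Bigl(z-\frac1e\Bigr)\ge z-\ln q-\frac1e\ge z-s .$$
By Lemma 2, $\sum_x\varepsilon_x\le n/(n-1)$, so $z-1/e\ge(z-s)\sum_x\varepsilon_x$. The right side of (2) is thus at least $(z-2s)\sum_x\varepsilon_x$. Hence some point $x$ satisfies
$$\sum_y\eta(r_{xy})\ge(z-2s)\,\varepsilon_x .\tag{3}$$

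Evaluate this point first. For $0<r\le1$ and $a=\min(s,\ln(1/r))$, one has $z-a>b+2s$, so
$$\psi(z+\ln r)\ge\psi(z-a)=\frac b{z-2s-a}\ge\psi(z)\Bigl(1+\frac a{z-2s}\Bigr).$$
Together with (3), this gives
$$\sum_y\Psi(\delta(G_{xy}))\ge\Psi(D)\sum_y\Bigl(r_{xy}+\frac{\eta(r_{xy})}{z-2s}\Bigr)\ge\Psi(D)\,(1-\varepsilon_x+\varepsilon_x)=\Psi(D).$$
Attaching the trees that induction provides for the sets $G_{xy}$ finishes the proof. □

One standard tool is needed. Hoeffding's inequality [5] states that if $Z_v$ are independent random variables with mean zero and $|Z_v|\le c_v$, then for $a>0$,
$$\Pr\Bigl(\sum_vZ_v\ge a\Bigr)\le\exp\Bigl(-\frac{a^2}{2\sum_vc_v^2}\Bigr).$$
With the preceding lemmas, it gives the main result.

**THEOREM 2 ("Simultaneous Free Lunch"):** Let $F$ have defect $\delta>1$, let $k\ge1$, and let $\mathcal B$ be any nonempty family of at most $2^k$ algorithms. Then
$$\gamma(F,\mathcal B)\ge(1-\sqrt\rho\,)\,\delta,\qquad\text{where}\quad\rho=\frac{\ln\bigl(k\,(qN)^7\bigr)}{\ln\delta}.$$

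**Proof:** Assume $\rho<1$, since the claim is otherwise trivial. Put $L=\ln\delta$ and $b=L-\ln k-6s>0$. Then $t=e^{b+3s}=\delta/(k(qN)^3)<\delta$. Take the tree of Lemma 3, and complete it to an algorithm $A$ by choosing independent, uniformly random orders at the leaves.

Write $h=h'+h''$, where $h'$ agrees with the centered indicator of $F_v$ on the functions reaching $v$. On those functions $h''$ is invariant under permutations of the unvisited points. So $h'$ and $h''$ are orthogonal, and
$$\|h''\|^2=\delta-\sum_v\delta(F_v)\le\delta\,(1-b/L)=\delta\,(\rho-s/L).$$
Since $\rho<1$ and $L\le N\ln q\le Ns$, Cauchy–Schwarz gives, for every completion and every $B$,
$$\langle V_Ah'',V_Bh\rangle\le\delta\sqrt{\rho-s/L}\le\delta\Bigl(\sqrt\rho-\frac s{2L}\Bigr)\le\delta\Bigl(\sqrt\rho-\frac1{2N}\Bigr).\tag{4}$$

Fix $B\in\mathcal B$, and let $Z_v$ be the contribution of the strings in $Q_v$ to $\langle V_Ah',V_Bh\rangle$. It depends only on the order chosen at $v$, so the $Z_v$ are independent. A centered indicator averages to zero over all orders, so each $Z_v$ has mean zero. By Cauchy–Schwarz, $|Z_v|\le c_v$, where
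$$c_v^2=t\sum_{g\in Q_v}(V_Bh)(g)^2,\qquad\sum_vc_v^2=t\delta .$$
Hoeffding's inequality now gives
$$\Pr\Bigl(\langle V_Ah',V_Bh\rangle\ge\frac\delta{2N}\Bigr)\le\exp\Bigl(-\frac\delta{8N^2t}\Bigr)=\exp\Bigl(-\frac{kq^3N}8\Bigr)<2^{-k}.$$

Some completion therefore avoids this event for every $B\in\mathcal B$. By (4), it satisfies $\langle V_Ah,V_Bh\rangle\le\sqrt\rho\,\delta$ for all these $B$. Lemma 1 completes the proof. □

The rivals may also be randomized algorithms, scored in expectation. The proof uses only that $V_Bh$ is a fixed vector of norm at most $\sqrt\delta$, and this remains true of its expectation.

## 4 NFL and Enumeration

In this section the rivals are the enumerations, so the margin measures the value of feedback. For $\delta>1$ put
$$\ell=\frac{\ln\delta}{\ln(qN)}.$$
Since $N!\le2^{N^2}$, Theorem 2 applies with $k=N^2$, and then $\rho\le9/\ell$. Lemma 1 supplies an upper bound.

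**COROLLARY ("Feedback"):** If $\delta>1$, then
$$\bigl(1-3/\sqrt\ell\,\bigr)\,\delta\le\gamma(F,\mathcal E)\le\delta .$$

Thus, when the distance from closure is superpolynomial in $qN$, the best enumeration can be beaten by asymptotically as much as random search can.

The corollary is silent when the defect is small, but the cases with no margin at all can be listed. This is done for an arbitrary real *weighting* $W$ of the functions, with score $\sum_fW(f)M(V_Af)$. For $N\ge3$, a *needle with background $y$* is a function that takes the value $y$ at exactly $N-1$ points. (For $N=2$ every algorithm is an enumeration.)

**THEOREM 3:** Let $N\ge3$. The following are equivalent.

1. For every measure, some enumeration is optimal.
2. $W=W_0+W_1$, where $W_0$ is constant on classes, and $W_1$ vanishes outside a single function or outside the needles with a single background.

In particular, $\gamma(F,\mathcal E)=0$ if and only if $F$ differs from a closed set in at most one function, or only in needles with a common background.

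**Proof:** Assume 2, and let $A$ be an algorithm. In the first case let $B$ enumerate in the order that $A$ follows on the single function. In the second let $B$ enumerate in the order that $A$ follows on the constant background function. On a needle with that background, $A$ and $B$ agree until the exceptional value appears, and both see only the background afterwards. In either case $V_AW_1=V_BW_1$. Both maps fix $W_0$, so $A$ and $B$ score equally under every measure. This proves 1.

Now assume 1. Given $A$, take as measure a positive multiple of $V_AW$ plus a constant, chosen so that the values lie in $[0,1]$. Algorithms $B$ are then ranked by $\langle V_BW,V_AW\rangle$. All the vectors $V_BW$ have the same norm, so $B$ is optimal only if $V_BW=V_AW$. Hence $V_AW$ belongs to the set $O=\{\sigma W\}$ of permuted weightings.

By duality, each $V_A$ maps the finite set $O$ into, and hence onto, itself. Let $\Gamma$ be the group generated by the maps $V_A$. Then
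$$\text{for every }\pi\in\Gamma\text{ there is a permutation }\sigma\text{ of }\mathcal X\text{ with }\pi W=\sigma W.\tag{5}$$

Call two members of a class *adjacent* if they differ by exchanging two unequal values. This makes each class a connected graph, on which permutations of $\mathcal X$ act as automorphisms. Let $U(C)$ be the collection of multisets obtained by deleting two unequal values from the multiset of $C$.

For a string $\omega$ of length $N-2$, consider the algorithm that visits the points in increasing order, except that it reverses the last two after seeing $\omega$. Its map $\tau_\omega$ exchanges $\omega yy'$ with $\omega y'y$ for all $y,y'$, and fixes all other strings. On a class $C$ it is a single transposition if the multiset of $\omega$ lies in $U(C)$, and the identity otherwise. Conjugating these maps by permutations of $\mathcal X$ gives the transposition of any adjacent pair in $C$. By connectedness, $\Gamma$ induces the full symmetric group on each class.

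Call a class *uneven* if $W$ is not constant on it. Three steps remain.

*Step 1. On an uneven class $C$ that does not consist of needles, $W$ is constant apart from one function.*

The members of $C$ take at least three values, or two values at least twice each. So $|C|\ge6$. Cycling three distinct values, or exchanging two disjoint pairs of unequal values, produces distinct nonadjacent members $f,f''$. Let $f'$ be adjacent to $f$.

Suppose a union $R$ of level sets of $W$ on $C$ has size $j$, with $2\le j\le|C|-2$. Every $j$-subset of $C$ has the form $\pi R$ with $\pi\in\Gamma$, and hence the form $\sigma R$ by (5). So all $j$-subsets span equally many edges.

For $g\in C\setminus\{f',f''\}$, let $\nu(g)$ be the indicator that $g$ is adjacent to $f'$, minus the indicator that it is adjacent to $f''$. Comparing $T\cup\{f'\}$ with $T\cup\{f''\}$ shows that $\nu$ sums to zero over every $(j-1)$-subset $T$ of its domain. As $1\le j-1<|C|-2$, the function $\nu$ is constant, and therefore zero. But $\nu(f)=1$, a contradiction.

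So every level set has size $1$ or $|C|-1$. They are not all singletons, since two of them would have a union of size $2$. This proves Step 1.

*Step 2. Any two uneven classes $C,C'$ satisfy $U(C)=U(C')$.*

Otherwise, after exchanging names if necessary, some $\tau_\omega$ is a transposition on $C$ and the identity on $C'$. Its conjugates in $\Gamma$ generate a subgroup that induces every permutation of $C$ and fixes $C'$ pointwise.

Attach to $C$ a nonempty proper subset $P$ of $\mathcal X$, as follows.

- If $C$ consists of needles, take the positions of the exceptional value in the members of greatest weight.
- Otherwise fix a value occurring in $C$, and take the points where the single function of Step 1 has that value.

The set $P$ depends only on the restriction of $W$ to $C$, and replacing $W$ by $\sigma W$ replaces $P$ by $\sigma P$. Attach $P'$ to $C'$ in the same way.

Given $\sigma$, choose $\pi\in\Gamma$ that acts as $\sigma$ on $C$ and as the identity on $C'$. By (5), some $\sigma'$ satisfies $\sigma'P=\sigma P$ and $\sigma'P'=P'$. Hence $|\sigma P\cap P'|=|P\cap P'|$ for every $\sigma$. But the left side attains both $\min(|P|,|P'|)$ and the smaller number $\max(0,|P|+|P'|-N)$. This contradiction proves Step 2.

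*Step 3. Distinct uneven classes consist of needles with the same background.*

An uneven class has $r\ge2$ distinct values, and $|U(C)|=\binom r2$. By Step 2, the two classes have the same $r$. If $r\ge3$, the multiplicity of a value in $C$ is its greatest multiplicity in a member of $U(C)$, so $U(C)$ determines $C$. If $r=2$ and the only member of $U(C)$ contains two distinct values, it again determines $C$. For distinct classes, that member must therefore consist of $N-2$ copies of one value $y$. Both classes then consist of needles with background $y$.

Statement 2 now follows from Step 3 if there are several uneven classes. If there is at most one, it is immediate or follows from Step 1. Taking $W=1_F$ gives the assertion about sets. □

## 5 Extremal Examples

The examples of this section show that the form of Theorem 2 cannot be improved.

Let $j\ge2$ be an integer, $n=j^2$, $N=2n$, and $\mathcal Y=\{1,\dots,q\}$ with $q\ge N$. For injective $f$, let $\xi_i(f)$ be the sign of $f(2i-1)-f(2i)$. Let $\chi(f)$ be the sign of the odd number
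$$j\xi_1+\xi_2+\dots+\xi_n .$$
Define $F_{j,q}$ to be the set of injective functions with $\chi=1$.

On each class of injective functions, the $\xi_i$ are independent uniform signs. So $h=\chi/2$ on these classes and $h=0$ elsewhere. It follows that
$$\delta=q(q-1)\cdots(q-N+1)/4 .$$

**LEMMA 4:** For all sufficiently large $j$ and all $q\ge N$,
$$\gamma(F_{j,q},\mathcal E)\le\Bigl(1-\frac1{10j}\Bigr)\delta .$$

**Proof:** Put $\beta_i=\mathbb E\chi\xi_i$, and let $\Sigma_m$ denote a sum of $m$ independent uniform signs. By the de Moivre–Laplace theorem, as $j\to\infty$,
$$\beta_1=\Pr(|\Sigma_{n-1}|<j)\to0.682\ldots,$$
$$j\beta_i=j\Pr(\Sigma_{n-2}=j)\to\sqrt{2/(\pi e)}=0.483\ldots\qquad(i\ge2).$$
So for large $j$, one has $\beta_1\beta_i\ge0.3/j$ for every $i$.

Fix a class of injective functions. For the value $y$ of rank $r$ in this class, put $\theta(y)=(2r-N-1)/(N-1)$. The mean of $\theta^2$ over the $N$ values is $(N+1)/(3(N-1))>1/3$.

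Given $f(2i-1)=y$, the sign $\xi_i$ has mean $\theta(y)$. The other signs remain uniform, and independent of it and of each other. The same holds given $f(2i)=y$, with mean $-\theta(y)$. Since $\mathbb E[\chi\mid\xi_i]=\beta_i\xi_i$,
$$\mathbb E[\chi\mid f(2i-1)=y]=\beta_i\theta(y),\qquad\mathbb E[\chi\mid f(2i)=y]=-\beta_i\theta(y).\tag{6}$$

Let $A$ be any algorithm, and let its first point be $2i-1$ or $2i$. Let $B$ start at point $1$ in the first case and at point $2$ in the second, and continue in uniformly random order. By (6), the expectation of $V_Bh$ at a string of the class that begins with $y$ is $\pm\beta_1\theta(y)/2$. The average of $V_Ah$ over these strings is $\pm\beta_i\theta(y)/2$, with the same sign. Summing over the $4\delta$ injective strings gives
$$\mathbb E_B\langle V_Ah,V_Bh\rangle\ge\frac{\beta_1\beta_i}3\,\delta\ge\frac\delta{10j}.$$
Some enumeration attains at least this value, and Lemma 1 applies. □

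**THEOREM 4:** Suppose that, for constants $c,\alpha>0$, the bound $\gamma(F,\mathcal B)\ge(1-c\rho^\alpha)\delta$ holds whenever the hypotheses of Theorem 2 do. Then $\alpha\le1/2$ and $c\ge1$. Moreover, there are sets with arbitrarily large $\ell$ for which
$$\gamma(F,\mathcal E)\le\Bigl(1-\frac1{8\sqrt\ell}\Bigr)\delta .$$

**Proof:** Take $F=F_{j,q}$ with $j$ large, and let $q\to\infty$. Then $\ell\to N=2j^2$. Since $8\sqrt2>10$, Lemma 4 gives the last assertion.

With $\mathcal B=\mathcal E$ and $k=N^2$, one has $\rho\to7/(2j^2)$. Lemma 4 forces $c\,(7/(2j^2))^\alpha\ge1/(10j)$ for all large $j$. Hence $\alpha\le1/2$.

With $k=2\delta N\log_2q$, Theorem 1 provides a family of at most $2^k$ algorithms over which the margin is zero. Thus $c\rho^\alpha\ge1$. Here $1\le\rho\le1+9/\ell$, because $2N\log_2q\le(qN)^2$. Since $\ell$ can be arbitrarily large, $c\ge1$. □

## 6 Algorithm Description Length

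It was observed in [11] that No Free Lunch can hold over compressible functions as well as over incompressible ones. The present results concern the description length of the algorithms that are needed when it fails.

Fix any way of describing algorithms by binary strings, even one designed for $F$. For an integer $k\ge1$, fewer than $2^k$ algorithms have descriptions shorter than $k$ bits. Theorem 2 and Lemma 1 give the following.

**COROLLARY ("Description Length"):** Let $0<\epsilon<1$ and $1\le k\le\delta^{\epsilon^2}/(qN)^7$. There is a $\{0,1\}$-valued measure under which some algorithm leads random search by the maximum amount $\delta$, while every algorithm described in fewer than $k$ bits leads it by at most $\epsilon\delta$.

In the other direction, Theorem 1 gives a way of describing algorithms in which $\lceil2\delta N\log_2q\rceil$ bits always suffice for an optimal one.

Short descriptions of the functions do not remove this cost. Let $\mathcal X=\{0,1\}^n$ and $\mathcal Y=\{0,1\}$, and let $F$ be the set of polynomials of degree at most two over the field with two elements. Each member is described by $1+n(n+1)/2$ bits. A nonconstant member takes each value at least $N/4$ times, so its class has at least $2^{N/4}$ elements. Hence $\delta=(1-o(1))|F|$ and $\ln\delta=\Theta(n^2)$.

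If $k=2^{o(n^2)}$, which includes every polynomial in $N$, then $\rho\to0$. There is then a measure under which one algorithm has mean score $1$ over $F$, while all algorithms described in fewer than $k$ bits have mean score $o(1)$.

## 7 Conclusions

The sharpened No Free Lunch theorem is the zero case of a quantitative relation. Up to factors polynomial in $q$ and $N$, the distance of a set from closure equals the logarithm of the number of algorithms needed to serve all measures. Any much smaller family can be beaten simultaneously, with a margin whose form is best possible. For $N\ge3$, feedback is worthless only when closure fails at no more than one function, or only among needles with a common background.

As in the theorem being extended, runs are complete and the measure is free to vary. No claim is made for a measure fixed in advance, such as the time taken to find an optimum.
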